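\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\PP{\mathbb{P}}
\def\E{\mathbb{E}}
\def\A{\mathscr{A}}
\def\mm{\mathfrak{m}}
\def\GL{\mathrm{GL}}
\def\rank{\operatorname{rank}}
\def\TV{d_{\mathrm{TV}}}

\begin{document}

\title[Truncations and linear measurements]{Truncations simulate linear measurements of bi-invariant random matrices over $\Z_m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a random $N\times N$ matrix over $\Z_m$ whose law is invariant under left and right multiplication by $\GL_N(\Z_m)$. We show that any $d$ adaptive linear measurements of $X$ can be simulated from its $S\times S$ corner, with an error tending to zero as $S-\sqrt{2d}\to\infty$, uniformly in $m$, $N$ and the law of $X$. For non-adaptive measurements the threshold is $\sqrt d$. Both thresholds are optimal up to an additive constant when $N-S$ is large. Over a metrizable compact commutative local ring with closed maximal ideal, the thresholds become $\sqrt{2gd}$ and $\sqrt{gd}$, where $g$ is the largest number of generators needed by a finitely generated ideal. If $g$ is infinite, no corner of bounded size suffices, even for $d=1$.
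\end{abstract}

\maketitle

\section{Introduction}

Qiu \cite{Qiu} proved that a corner of fixed size of a Haar random matrix in $\GL_N(\Z_m)$ becomes uniform as $N\to\infty$, and extended this to compact local rings. His motivation was the classification of ergodic measures on infinite $p$-adic matrices \cite{BQ}, where bi-invariant laws are studied through their corners. Over a finite field $\F_q$, Gorodetsky \cite{Gor} has since found the order of the total variation error for corners of every size. For fixed $q$, he also showed that every family of $d$ independent linear forms in the entries is asymptotically uniform exactly when $(N^2-d)/N\to\infty$.

We ask how much can be gained by replacing the corner with arbitrary linear forms, each chosen after the earlier values have been seen. We answer this for all bi-invariant laws at once. Over $\Z_m$, such a matrix $X$ cannot be told apart, by $d$ measurements, from
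$$
A\cdot X[S]\cdot B
$$
once $S-\sqrt{2d}$ is large. Here $X[S]$ is the $S\times S$ corner, and $A,B$ are independent uniform matrices (Theorem \ref{thm-main}). An example shows that no method of simulation works with a substantially smaller corner (Theorem \ref{thm-sharp}). Over a compact local ring the threshold depends on the ideals of the ring (Theorem \ref{thm-local}). For instance, Qiu's theorem holds over $\F_q[[x,y]]$, yet over this ring a single linear form distinguishes a Haar matrix from a uniform one with advantage at least $1/q$, for every $N$.

The closest earlier results on adaptive measurements concern the rank over a field. The communication bounds of Sun and Wang \cite{SW} and of Sherstov and Storozhenko \cite{SS} imply that order $r^2$ measurements are needed to distinguish rank $r$ from a larger rank over $\F_q$; see also \cite{BLWZ}. Such bounds charge for every digit of an answer. An answer in $\Z_m$ may have arbitrarily many digits, and a $p$-adic answer has infinitely many, so that a different argument is needed for rings. In spirit, our theorem resembles the canonical testers of Goldreich and Trevisan \cite{GT}, which replace arbitrary queries to a graph by an induced subgraph.

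Several ingredients have precedents. Lemma \ref{lem-fourier} follows the scheme of \cite{SS}, which combines Fourier analysis with a polynomial in one variable. Lemma \ref{lem-threshold} is a variant of Rossman's threshold theorem for subspaces \cite{Ros}. Lemma \ref{lem-kill} is a finite field counterpart, with constant $\sqrt2$, of the theorem of Amsel et al.\ \cite{Ams} that a real matrix in a $D$-dimensional linear family can be learned from $\widetilde O(\sqrt D)$ two-sided matrix-vector products. Proposition \ref{prop-product} uses Patarin's device of bounding transcript probabilities from below \cite{Pat}. It may be viewed as a counting version of the codimension bound for affine spaces of matrices of large rank \cite{dSP}.

\section{Notation}

Write $\Z_m=\Z/m\Z$, with $m\ge2$. By a \emph{compact local ring} we mean a metrizable compact commutative local ring $\A$ with identity whose maximal ideal $\mm$ is closed. Its residue field is a finite field $\F_q$ (see \cite[\S4]{Qiu}), and a bar denotes reduction modulo $\mm$. Let $g(\A)\in\{1,2,\dots,\infty\}$ be the supremum of the minimal numbers of generators of the finitely generated ideals of $\A$. Thus $g=1$ for $\Z_{p^r}$, for the $p$-adic integers and for $\F_q[[x]]$.

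Let $R$ be $\Z_m$ or a compact local ring. The word \emph{uniform} refers to the normalized additive Haar measure. Throughout, $G,H$ are Haar random in $\GL_N(R)$, and $U,A,B$ are uniform matrices of sizes $N\times N$, $N\times S$, $S\times N$. These five matrices are independent of each other and of any given random matrix $X$. We call $X$ \emph{bi-invariant} if $GXH$ has the same law as $X$. The upper-left $S\times S$ corner of $X$ is denoted by $X[S]$.

A \emph{measurement} of $X$ is the value $\langle C,X\rangle=\sum_{i,j}C_{ij}X_{ij}\in R$, for some $C\in M_N(R)$. A \emph{strategy} makes $d\ge1$ measurements, choosing each $C$ as a Borel function of the previous answers. The list of answers is its \emph{transcript}. The strategy is \emph{non-adaptive} if the matrices $C$ do not depend on the answers.

Let $\Delta_d(X,Y)$ be the supremum, over all strategies, of the total variation distance between the transcripts of $X$ and of $Y$. Define $\Delta_d^\circ(X,Y)$ in the same way with non-adaptive strategies. Both quantities satisfy the triangle inequality and are invariant under transposition. By convexity, they are unchanged if strategies may use independent randomness. Since $\langle C,PXQ\rangle=\langle P^TCQ^T,X\rangle$, we have
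\begin{equation}\label{process}
\Delta_d(PXQ,PYQ)\le\Delta_d(X,Y)
\end{equation}
whenever the pair $(P,Q)$ is independent of $X$ and of $Y$. The same holds for $\Delta_d^\circ$.

For $1\le a\le b$, a uniform $a\times b$ matrix over $\F_q$ has rank $a$ with probability $\gamma_{a,b}=\prod_{i=0}^{a-1}(1-q^{i-b})$, and
\begin{equation}\label{gamma}
\max\{1/4,\,1-q^{a-b}\}\le\gamma_{a,b}\le1-q^{a-1-b}.
\end{equation}
We fix a non-trivial additive character $\psi$ of $\F_q$, and expand functions of a matrix over $\F_q$ as $f(x)=\sum_\xi\hat f(\xi)\psi(\langle\xi,x\rangle)$. The letter $c$ denotes an absolute constant, which may change from line to line.

\section{Main result}\label{sec-main}

Let $p$ be the least prime factor of $m$, and let $1\le S\le N$.

\begin{thm}\label{thm-main}
Let $X$ be a bi-invariant random matrix in $M_N(\Z_m)$.
\begin{enumerate}
\item[(i)] If $k=S-\sqrt{2d}\ge0$, then $\Delta_d(X,\,A\,X[S]\,B)\le(k+1)\,p^{c-k}$.
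\item[(ii)] If $k=S-\sqrt d\ge0$, then $\Delta^\circ_d(X,\,A\,X[S]\,B)\le p^{c-k}$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm-sharp}
\begin{enumerate}
\item[(a)] Let $t\ge1$ be an integer and suppose that $n=S+2t+1\le N$. There are bi-invariant random matrices $X_0,X_1$ in $M_N(\Z_m)$ such that $\TV(X_0[S],X_1[S])\le p^{-t}$, while
\begin{align*}
\Delta_d(X_0,X_1)&\ge1-p^{-t}\quad\text{if }\sqrt{2d}\ge n+1,\\
\Delta_d^\circ(X_0,X_1)&\ge1-p^{-t}\quad\text{if }\sqrt d\ge n.
\end{align*}
\item[(b)] For $X=U$, both distances in Theorem \ref{thm-main} are at least $p^{-k-5}$.
\end{enumerate}
\end{thm}

In the situation of (a), every simulation from the corner has error at least $1/2-p^{-t}$ on $X_0$ or on $X_1$, even if it is allowed to depend on the strategy. By (b), for fixed $p$ the bound (ii) has the right order, and the bound (i) has the right order up to the factor $k+1$. We do not know whether that factor can be removed.

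\medskip
\noindent\textit{Simple case of Theorem \ref{thm-main}:} $m=p^r$. It costs nothing to work over any compact local ring $\A$ with $g=g(\A)<\infty$, and we shall need this in \S\ref{sec-gen}. Put $D=gd$. We prove (i) and (ii) with $q$ in place of $p$ and $D$ in place of $d$ in the bounds.

Call a strategy \emph{regular} if the reductions of its matrices $C$ are always linearly independent over $\F_q$. We use the following fact.
\begin{itemize}
\item[($*$)] If a uniform vector in $\A^n$, or in $\mm^n$, is measured adaptively by linear forms with independent reductions, then the answers are independent and uniform in $\A$, or in $\mm$, respectively.
\end{itemize}
Indeed, the first form is the first coordinate in a suitable basis, the other coordinates remain uniform given its value, and we conclude by induction.

\begin{lem}\label{lem-regular}
Suppose that $D\le N^2$. The transcript of any strategy with $d$ measurements is a Borel function of the transcript of a regular strategy with exactly $D$ measurements. The latter is non-adaptive if the former is.
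\end{lem}

\begin{proof}
We maintain the list $C_1,\dots,C_t$ of matrices used so far, and a set $\Pi$ of $t$ positions at which their entries form an invertible $t\times t$ matrix. When the original strategy asks for $C$, subtract from $C$ the combination of $C_1,\dots,C_t$ that agrees with it on $\Pi$. The value of this combination is known.

The remainder $C'$ vanishes on $\Pi$. By Nakayama's lemma, the ideal generated by its entries is minimally generated by some $h\le g$ of them, say $x_1,\dots,x_h$ at positions $\pi_1,\dots,\pi_h$. Hence $C'=\sum_ix_iC'_i$, where $C'_i$ vanishes on $\Pi$ and has entry $\delta_{ij}$ at $\pi_j$. Measure $C_1',\dots,C_h'$ and add $\pi_1,\dots,\pi_h$ to $\Pi$.

At the end, measure entries outside $\Pi$ until $D$ measurements have been made. The choices can be made Borel, since a continuous surjection of compact metrizable spaces has a Borel section.
\end{proof}

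We first compare $H$ with $U$. This comparison takes place over the residue field.

\begin{lem}\label{lem-fourier}
Let $Y$ be a random matrix in $M_N(\F_q)$ such that $\E\,\psi(\langle\xi,Y\rangle)=\varphi(\rank\xi)$. Suppose that $|\varphi|$ is non-increasing and that, for some $n\le N$,
$$
|\varphi(r)|\le4q^{-rn+r(r-1)/2}\qquad(1\le r\le n).
$$
If $f:M_N(\F_q)\to[0,1]$ satisfies $\sum_\xi|\hat f(\xi)|\le q^\beta$ with $\beta>0$, then
$$
|\E f(Y)-\hat f(0)|\le q^{c+\sqrt{2\beta}-n}.
$$
\end{lem}

\begin{proof}
Let $s=\lceil\sqrt{2\beta}\rceil$. We may assume that $s<n$. Put
$$
\Phi(y)=\sum_{r=1}^s\varphi(r)\prod_{0\le i\le s,\ i\ne r}\frac{y-q^{-i}}{q^{-r}-q^{-i}}=\sum_{\rho=0}^sb_\rho y^\rho .
$$
Then $\Phi(1)=0$ and $\Phi(q^{-r})=\varphi(r)$ for $1\le r\le s$. We have
$$
\prod_{i\ne r}|q^{-r}-q^{-i}|\ge\tfrac1{16}\,q^{-r(r-1)/2-r(s-r)},
$$
so $|\varphi(r)|$ divided by this product is at most $64q^{-r(n-s+1)}$. The absolute values of the coefficients of $\prod_{i\neq r}(y-q^{-i})$ have sum less than $5$. For $0\le y\le q^{-s}$, this polynomial has modulus at most $q^{r-s(s+1)/2}$. Summing over $r$, we get
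$$
\sum_\rho|b_\rho|\le320\,q^{s-n},\qquad|\Phi(q^{-r})|\le128\,q^{s-n-s(s+1)/2}\quad(r>s).
$$
For $r>s$ we also have $|\varphi(r)|\le|\varphi(s+1)|\le4q^{s-n-s(s+1)/2}$.

Let $Y_\rho$ be the product of independent uniform $N\times\rho$ and $\rho\times N$ matrices over $\F_q$, with $Y_0=0$. Since $\E\,\psi(\langle\xi,Y_\rho\rangle)=q^{-\rho\rank\xi}$,
$$
\E f(Y)-\hat f(0)=\sum_\rho b_\rho\,\E f(Y_\rho)+\sum_{\rank\xi>s}\hat f(\xi)\big(\varphi(\rank\xi)-\Phi(q^{-\rank\xi})\big).
$$
As $s(s+1)/2\ge\beta$, the right side has modulus at most $452\,q^{s-n}$.
\end{proof}

Consider a test based on $D$ measurements over $\F_q$, and let $f$ be its acceptance probability. A deterministic test accepts on a disjoint union of at most $q^D$ affine subspaces, and the Fourier coefficients of the indicator of an affine subspace have absolute sum $1$. So we may take $\beta=D$, and by convexity this also covers randomized tests. For a deterministic non-adaptive test, $\hat f$ has at most $q^D$ non-zero values, and Parseval's identity allows $\beta=D/2$.

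\begin{prop}\label{prop-haar}
We have $\Delta_d(H,U)\le q^{c+\sqrt{2D}-N}$ and $\Delta^\circ_d(H,U)\le q^{c+\sqrt D-N}$.
\end{prop}

\begin{proof}
We may assume that $D\le N^2$, and consider a regular strategy with $D$ measurements. Given its reduction, each of $H$ and $U$ is uniform on a coset of $M_N(\mm)$. By ($*$), each answer is a uniformly random lift of the corresponding measurement of the reduction. The strategy therefore amounts to a randomized strategy over $\F_q$.

Hodges' formula \cite[(1.14)]{Gor} states that
$$
\E\,\psi(\langle\xi,\bar H\rangle)=(-1)^r\prod_{i=0}^{r-1}(q^{N-i}-1)^{-1},\qquad r=\rank\xi .
$$
Thus Lemma \ref{lem-fourier} applies with $n=N$.
\end{proof}

We next compare $AB$ with $U$. This comparison cannot be reduced to the residue field, because $AB$ satisfies exact algebraic relations in $\A$. We begin with three lemmas over $\F_q$.

Let $L\subset M_N(\F_q)$ be a subspace of dimension $D$. Let $u_1,u_2,\dots$ and $v_1,v_2,\dots$ be independent uniform vectors in $\F_q^N$, and set
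$$
L_{i,j}=\{C\in L:\ u_1^TC=\dots=u_i^TC=0,\ \ Cv_1=\dots=Cv_j=0\}.
$$
Write $\alpha_{i,j}=\PP(L_{i,j}\ne0)$.

\begin{lem}\label{lem-area}
For every $T\ge1$, we have $\sum_{0\le i,j<T}\alpha_{i,j}\le D+4T$.
\end{lem}

\begin{proof}
Let $x_1,x_2,\dots$ be independent uniform vectors in $\F_q^N$. Let $K_0\subset K_1\subset\cdots$ be subspaces such that $K_t$ is determined by $x_1,\dots,x_t$ and contains them. Call $t$ \emph{wasted} if $x_{t+1}\in K_t\ne\F_q^N$. At codimension $e\ge1$, a step is wasted with probability $q^{-e}$, and otherwise the codimension drops. So the expected number of wasted steps is at most $\sum_{e\ge1}(q^e-1)^{-1}<2$. We apply this twice.

Let $E_j=\{Cv_{j+1}:C\in L_{0,j}\}$. Then $\dim E_j=\dim L_{0,j}-\dim L_{0,j+1}$, and so $\sum_j\dim E_j\le D$. Let $\Omega_{i,j}$ be the event that $E_j$ contains a non-zero vector orthogonal to $u_1,\dots,u_i$.

First fix $u_1,\dots,u_i$, and take for $K_j$ the common kernel of the matrices in $L_{i,j}$. If $L_{i,j}\ne0$, then either $j$ is wasted, or $Cv_{j+1}\ne0$ for some $C\in L_{i,j}$. In the second case $\Omega_{i,j}$ occurs. Hence
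$$
\sum_{j<T}\alpha_{i,j}\le2+\sum_{j<T}\PP(\Omega_{i,j}).
$$
Next fix all the vectors $v$, and take $K_i=E_j^\perp+\operatorname{span}(u_1,\dots,u_i)$. The event $\Omega_{i,j}$ says that $K_i\ne\F_q^N$. Exactly $\dim E_j$ such steps are not wasted. Hence $\sum_i\PP(\Omega_{i,j})\le\E\dim E_j+2$. The two bounds together give the lemma.
\end{proof}

\begin{lem}\label{lem-threshold}
Let $f$ be a function from the subspaces of $\F_q^N$ to $[0,1]$ that is increasing under inclusion. Put $W_j=\operatorname{span}(v_1,\dots,v_j)$, and suppose that $\mu=\E f(W_j)>0$. Then, for every integer $e\ge0$,
$$
\PP\big(f(W_{j+e})\le\mu/2\big)\le4q^{-e}/\mu .
$$
\end{lem}

\begin{proof}
The case $j=0$ is trivial. For $j\ge1$, regard $f$ as a function of a matrix through its column span, and let $\hat f$ be its Fourier transform on $N\times j$ matrices. Let $x$ have columns $v_1,\dots,v_{j+e}$. Let $\Sigma$ be uniform among the $(j+e)\times j$ matrices of rank $j$, and put $F(x)=\E_\Sigma f(x\Sigma)$. Then $F(x)\le f(W_{j+e})$ and $\E F=\mu$. Moreover,
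$$
\hat F(\eta)=\sum_\xi\hat f(\xi)\,\PP(\xi\Sigma^T=\eta).
$$
Suppose that $\eta\ne0$, so that only $\xi\ne0$ contribute. The sum $\sum_\xi\PP(\xi\Sigma^T=\eta)$ is the probability that the rows of $\eta$ lie in a uniform $j$-dimensional subspace of $\F_q^{j+e}$. This is at most $q^{-e}$. By the Cauchy--Schwarz inequality,
$$
\operatorname{Var}F=\sum_{\eta\ne0}|\hat F(\eta)|^2\le q^{-e}\sum_{\xi\ne0}|\hat f(\xi)|^2\le q^{-e}\mu .
$$
Chebyshev's inequality finishes the proof.
\end{proof}

\begin{lem}\label{lem-kill}
\begin{enumerate}
\item[(i)] Let $k=S-\sqrt{2D}\ge0$. There is a stopping time $\tau\le S$ for the sequence $(v_j)$, depending on $L$, with the following property. With probability at least $1-(k+1)q^{c-k}$, no non-zero $C\in L$ satisfies
\begin{equation}\label{killed}
Cv_1=\dots=Cv_\tau=0,\qquad u_{\tau+1}^TC=\dots=u_S^TC=0 .
\end{equation}
\item[(ii)] If $k=S-\sqrt D\ge0$, then $\alpha_{S,S}\le q^{c-k}$.
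\end{enumerate}
\end{lem}

\begin{proof}
For a subspace $W$, let $f_i(W)$ be the probability that no non-zero $C\in L$ with $CW=0$ is annihilated by $u_1,\dots,u_i$. Suppose that $\sigma=1-\alpha_{i,j}>0$. Lemma \ref{lem-threshold}, applied to the vectors $v$ and then to the vectors $u$, gives
\begin{gather}
\PP\big(f_i(W_{j+e})\le\sigma/2\big)\le4q^{-e}/\sigma,\label{cols}\\
1-f_{i+e}(W)\le8q^{-e}/\sigma\quad\text{whenever }f_i(W)>\sigma/2.\label{rows}
\end{gather}

(i) Let $T=\lceil\sqrt{2D}\rceil+21$. We may assume that $S\ge T$. We claim that there is a pair $(i,j)$ with
$$
h:=T-1-i-j\ge0,\qquad\sigma:=1-\alpha_{i,j}\ge2^{-h/4}.
$$
Each value of $h$ occurs for at most $T$ pairs, and $\sum_{h\ge0}2^{-h/4}<7$. If the claim failed, Lemma \ref{lem-area} would give $T(T+1)/2-7T<D+4T$. This says that $T(T-21)<2D$, which is false.

Fix such a pair, and put $\ell=S-i-j$, so that $k+h-21\le\ell\le k+h$. Let $\tau$ be the first $t\in[j,j+\ell]$ such that $f_i(W_t)>\sigma/2$, and let $\tau=S$ if there is none. By \eqref{cols}, there is none with probability at most $4q^{-\ell}/\sigma$, and the first such $t$ equals $j+e$ with probability at most $4q^{1-e}/\sigma$. In the latter case, \eqref{killed} involves $i+\ell-e$ vectors $u$, which are independent of the vectors $v$. By \eqref{rows}, the total probability of failure is at most
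$$
\frac{4q^{-\ell}}\sigma+\sum_{e=0}^\ell\frac{4q^{1-e}}\sigma\cdot\frac{8q^{e-\ell}}\sigma
\le36(\ell+1)\,q^{1-\ell}\,2^{h/2}\le54(k+1)\,q^{22-k}.
$$
In the last step we used $\ell+1\le(k+1)(h+1)$ and $(h+1)2^{-h/2}\le3/2$.

(ii) Let $T=\lceil\sqrt D\rceil+18$, and again assume that $S\ge T$. At most $2T$ pairs have $\max(i,j)=t<T$, and for these $\alpha_{i,j}\ge\alpha_{t,t}$. If $1-\alpha_{t,t}<2^{-(T-1-t)/4}$ for all $t<T$, then Lemma \ref{lem-area} gives $T^2-14T<D+4T$, which is false. So $\sigma=1-\alpha_{t,t}\ge2^{-(T-1-t)/4}$ for some $t<T$. Now \eqref{cols} and \eqref{rows} give $\alpha_{S,S}\le12q^{t-S}/\sigma\le12q^{18-k}$.
\end{proof}

\begin{prop}\label{prop-product}
If $k=S-\sqrt{2D}\ge0$, then $\Delta_d(AB,U)\le(k+1)q^{c-k}$. If $k=S-\sqrt D\ge0$, then $\Delta^\circ_d(AB,U)\le q^{c-k}$.
\end{prop}

\begin{proof}
By Lemma \ref{lem-regular}, it suffices to consider a regular strategy with $D$ measurements. By ($*$), the transcript of $U$ has the uniform law $\nu$ on $\A^D$. Write $AB=\sum_{t=1}^S\tilde u_t\tilde v_t^T$, where $\tilde u_t,\tilde v_t\in\A^N$ are independent and uniform, with reductions $u_t,v_t$.

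We begin with the adaptive case. For $z\in\A^D$, let $L(z)$ be the span of the reductions of the matrices used when the answers are $z$. There are finitely many possible spaces $L(z)$. Fix one of them, say $L$, and a Borel set $E\subset\{z:L(z)=L\}$. Take $\tau$ from Lemma \ref{lem-kill}(i), and let $\varepsilon=(k+1)q^{c-k}$ be the bound given there.

Condition on $\tau$, on $\tilde v_1,\dots,\tilde v_\tau$ and on $\tilde u_{\tau+1},\dots,\tilde u_S$. Since $\tau$ is a stopping time, the other $S$ vectors are still independent and uniform. The measurement $\langle C,AB\rangle=\sum_t\tilde u_t^TC\tilde v_t$ is a \emph{linear} form in these vectors. Its reduction is zero exactly when $\bar C$ satisfies \eqref{killed}. So, with probability at least $1-\varepsilon$, the $D$ forms used along any $z\in E$ have independent reductions.

In that case, the conditional probability that the transcript lies in $E$ is $\nu(E)$. To see this, replace each form by an independent one whenever a dependence would occur. This does not change the event that the transcript lies in $E$, and ($*$) applies to the modified strategy. Consequently
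$$
\PP(\text{the transcript of $AB$ lies in }E)\ge(1-\varepsilon)\,\nu(E).
$$
Summing over $L$ extends this to all Borel sets $E$. Hence the total variation distance is at most $\varepsilon$.

In the non-adaptive case, the matrices $C_1,\dots,C_D$ and the space $L$ are fixed. By Lemma \ref{lem-fourier} with $\varphi(r)=q^{-Sr}$, $n=S$ and $\beta=D/2$, the reduction of the transcript is within $q^{c-k}$ of uniform. In view of Lemma \ref{lem-kill}(ii), it remains to prove the following: given $\bar A,\bar B$ with $L_{S,S}=0$, the transcript is uniform on a coset of $\mm^D$.

The condition $L_{S,S}=0$ says that the linear map
$$
\Lambda(A',B')=\big(\langle\bar C_t,A'\bar B+\bar AB'\rangle\big)_{t\le D}
$$
is onto $\F_q^D$. A compact ring with identity is the inverse limit of its finite quotients \cite[Proposition 5.1.2]{RZ}, so we may assume that $\A$ is finite. We argue by induction on the nilpotency index of $\mm$, the case $\mm=0$ being trivial.

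Let $I$ be the last non-zero power of $\mm$. It is a vector space over $\F_q$, and $I^2=0$. Adding matrices $A',B'$ with entries in $I$ to $A,B$ preserves their conditional law, and translates the transcript by $(\Lambda\otimes I)(A',B')$. So the conditional law of the transcript is invariant under $I^D$. By induction, its image modulo $I$ is uniform on a coset of $(\mm/I)^D$. This proves the assertion.
\end{proof}

We can now finish the simple case. Let $J$ be the matrix formed by the first $S$ columns of the $N\times N$ identity matrix. Then $UJB$ has the law of $AB$. By \eqref{process} and Propositions \ref{prop-haar} and \ref{prop-product},
\begin{align*}
\Delta_d(H,HJB)&\le\Delta_d(H,U)+\Delta_d(U,UJB)+\Delta_d(UJB,HJB)\\
&\le(k+1)q^{c-k}.
\end{align*}
By transposition, the same bound holds for $\Delta_d(G,AJ^TG)$. Two more applications of \eqref{process} give
\begin{align*}
\Delta_d(GXH,\;GX\cdot HJB)&\le(k+1)q^{c-k},\\
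\Delta_d(G\cdot XHJB,\;AJ^TG\cdot XHJB)&\le(k+1)q^{c-k}.
\end{align*}
Since $J^TGXHJ=(GXH)[S]$, and $GXH$ has the law of $X$, this proves (i). The proof of (ii) is the same.

\medskip
\noindent\textit{General case of Theorem \ref{thm-main}.} By convexity, we may assume that $X=GMH$ for a fixed matrix $M$. Decompose $\Z_m$ by the Chinese remainder theorem. The primary components of $X$ are then independent, and so are those of $A\,X[S]\,B$. Replace the components of $X$ by those of $A\,X[S]\,B$ one at a time. At each step the other components act as independent randomness, so the simple case bounds the change in the transcript.

The total error in (i) is thus at most $(k+1)\sum_{a\ge p}a^{c-k}$. For $k\ge c+2$ this is at most $2(k+1)p^{c+1-k}$. For smaller $k$ the assertion is trivial after enlarging $c$. The same argument applies to (ii), and the proof of Theorem \ref{thm-main} is complete.

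\begin{proof}[Proof of Theorem \ref{thm-sharp}]
Over a field, $n(n+1)/2$ adaptive measurements decide whether a given block with $n$ columns has independent rows. Indeed, suppose that the first $i-1$ rows are independent and that their common kernel is known. Measure the $i$-th row on a basis of this kernel, using $n-i+1$ measurements. This tells whether the row is independent of the earlier ones, and gives the next kernel. We call this procedure \emph{elimination}. It can be applied to $X$ modulo $p$.

(a) Put $\rho=S+t$, and let $X_1=U$. Let the $p$-primary component of $X_0$ be a product of independent uniform $N\times\rho$ and $\rho\times N$ matrices, and let its other components be independent and uniform. Both laws are bi-invariant. If the first $S$ rows of the left factor are independent modulo $p$, then $X_0[S]$ is conditionally uniform. By \eqref{gamma}, $\TV(X_0[S],X_1[S])\le p^{-t}$.

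Now consider the upper-left $(\rho+1)\times n$ block modulo $p$. Its rows are never independent for $X_0$. For $X_1$ they are independent with probability at least $1-p^{-t}$. We can decide which is the case by elimination, or non-adaptively by reading at most $n^2$ entries.

(b) Take $s=\max\{1,\lfloor\sqrt{2d}\rfloor-1\}$ in the adaptive case, and $s=\lfloor\sqrt d\rfloor$ in the non-adaptive case. With $d$ measurements we can decide whether the $s\times s$ corner is invertible modulo $p$. For $U$ this has probability $\gamma_{s,s}$, with $q=p$. For $A\,U[S]\,B$ the probability is at most $\gamma_{s,S}\,\gamma_{s,s}$. Indeed, the first $s$ rows of $A\,U[S]$ must be independent modulo $p$, and in that case the corner is uniform modulo $p$. By \eqref{gamma}, the difference is at least $p^{s-1-S}/4\ge p^{-k-5}$.
\end{proof}

\section{A generalization}\label{sec-gen}

Over a general compact local ring, one measurement may carry several measurements over the residue field. This changes the thresholds.

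\begin{thm}\label{thm-local}
Let $\A$ be a compact local ring with residue field $\F_q$, and let $g=g(\A)$.
\begin{enumerate}
\item[(a)] If $g<\infty$, then Theorem \ref{thm-main} holds over $\A$ with $q$ in place of $p$, with $k=S-\sqrt{2gd}$ in {\rm(i)}, and with $k=S-\sqrt{gd}$ in {\rm(ii)}.
\item[(b)] If $g<\infty$, then Theorem \ref{thm-sharp}{\rm(a)} holds over $\A$ with $q$ in place of $p$, under the respective conditions $\sqrt{2gd}\ge n+g$ and $\sqrt{gd}\ge n$.
\item[(c)] If $g=\infty$, then for every $N$ there is a single measurement that determines $\bar X$ for all $X\in M_N(\A)$. Consequently the conclusions of Theorem \ref{thm-sharp}{\rm(a)} hold over $\A$ with $d=1$ and $q$ in place of $p$, and $\Delta_1^\circ(H,U)\ge1/q$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) was proved in the simple case of \S\ref{sec-main}.

Suppose that $x_1,\dots,x_h$ minimally generate an ideal $I$. Their classes form a basis of $I/\mm I$ over $\F_q$. For any matrices $C_1,\dots,C_h$, the class of
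$$
\Big\langle\sum_ix_iC_i,X\Big\rangle=\sum_ix_i\langle C_i,X\rangle
$$
in $I/\mm I$ therefore determines all the values $\langle\bar C_i,\bar X\rangle$. Thus one measurement over $\A$ performs any batch of $h$ measurements over $\F_q$.

If $g<\infty$, take $h=g$. Elimination consists of at most $n$ batches, of sizes $n,n-1,\dots$. It can therefore be performed with at most
$$
\sum_{b=1}^n\lceil b/g\rceil\le\frac{n(n+2g-1)}{2g}\le\frac{(n+g)^2}{2g}
$$
measurements over $\A$. Reading $n^2$ entries of $\bar X$ takes $\lceil n^2/g\rceil$ non-adaptive measurements. The proof of Theorem \ref{thm-sharp}(a) now gives (b).

If $g=\infty$, take $h\ge N^2$ and read all of $\bar X$. This gives (c), since $\bar U$ is singular with probability at least $1/q$.
\end{proof}

All values of $g$ occur. The ring $\F_q[x_1,\dots,x_h]/(x_1,\dots,x_h)^2$ has $g=h$. The ring $\F_q[[x,y]]$ has $g=\infty$, because $\mm^j$ needs $j+1$ generators.

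As a by-product, we see how far the theorem of \cite{Qiu} on Haar matrices extends. Over a field, the non-adaptive range in the next statement was found in \cite{Gor}.

\begin{cor}
Let $R$ be a compact local ring with $g=g(R)<\infty$ and residue field $\F_q$. Alternatively, let $R=\Z_m$, with $g=1$ and $q$ the least prime factor of $m$. For all $N,d\ge1$, up to factors depending only on $q$ and $g$,
$$
\Delta_d(H,U)\asymp\min\{1,q^{\sqrt{2gd}-N}\},\qquad\Delta^\circ_d(H,U)\asymp\min\{1,q^{\sqrt{gd}-N}\}.
$$
\end{cor}

\begin{proof}
The upper bounds are Proposition \ref{prop-haar}, summed over the primes as above when $R=\Z_m$. For the lower bounds, test whether the $s\times s$ corner is invertible over $\F_q$. We can afford $s=\min\{N,\max\{1,\lfloor\sqrt{2gd}\rfloor-g\}\}$ adaptively, and $s=\min\{N,\lfloor\sqrt{gd}\rfloor\}$ non-adaptively. The corner is invertible with probability $\gamma_{s,s}$ for $U$, and $\gamma_{s,s}/\gamma_{s,N}$ for $H$. By \eqref{gamma}, the difference is at least $q^{s-1-N}/4$.
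\end{proof}

We end with orbital measures, that is, the laws of $GMH$ for fixed $M$. Detecting a difference in the $n$-th singular number takes $n^2/2+O(n)$ exact measurements, whatever the singular numbers are.

\begin{cor}
Let $\A$ be a compact discrete valuation ring with uniformizer $\pi$ and residue field $\F_q$. Let $M=\operatorname{diag}(\pi^{e_i})$ and $M'=\operatorname{diag}(\pi^{e'_i})$, where $(e_i)$ and $(e'_i)$ are distinct non-decreasing sequences in $\{0,1,\dots,\infty\}$ of length $N$. Let $n$ be the first index at which they differ, and put $X=GMH$ and $X'=GM'H$. Then
$$
\Delta_d(X,X')\le q^{c-(n-\sqrt{2d})/3}\quad\text{if }\sqrt{2d}\le n,
$$
and $\Delta_d(X,X')\ge1/16$ if $d\ge n(n+1)/2$.
\end{cor}

\begin{proof}
For the upper bound, we may assume that $n-\sqrt{2d}\ge3$. Take $S=\lfloor(n-1+\sqrt{2d})/2\rfloor$. With probability at least $1-q^{S-n+1}$, the first $n-1$ rows of $HJ$ generate $\A^S$. On this event, invertible row operations reduce both $MHJ$ and $M'HJ$ to the same matrix, namely their common first $n-1$ rows followed by zeros. Since $G$ is Haar and independent of $H$, it follows that $\TV(X[S],X'[S])\le q^{S-n+1}$. Now apply Theorem \ref{thm-local}(a), with $g=1$, to $X$ and to $X'$.

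For the lower bound, suppose that $e_n<e'_n$, and put $w=e_1+\dots+e_n$. Any row over $\A$ can be brought to the form $(x,0,\dots,0)$ by invertible column operations. So elimination computes the determinant of the $n\times n$ corner with $n(n+1)/2$ measurements. For $X'$, its valuation always exceeds $w$.

With probability at least $1/4$, the matrix $G[n]$ is invertible. In that case the least valuation of an $n\times n$ minor of the first $n$ rows of $GM$ is $w$. By the Smith normal form, these rows can be written as $PQ$, where $\det P$ has valuation $w$ and $Q$ consists of $n$ rows of an invertible matrix. The first $n$ columns of $QH$ have the law of $H[n]$, so they form an invertible matrix with probability at least $1/4$. Hence $\det X[n]$ has valuation $w$ with probability at least $1/16$.
\end{proof}

\end{document}
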